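# Limit Laws and Sharp Normality Thresholds for an Adaptive Generalized *M*-Ridge Estimator under Arbitrary Multicollinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust ridge estimators are intended for nearly singular designs. The asymptotic theory of the ATLAS-Ridge estimator of Junaid et al. nevertheless fixes the design and caps the shrinkage constant, so that the penalty vanishes from the limit. It also treats scale and scatter as known and assumes that the algorithm finds the consistent root. This paper derives the limit law of the computed estimator, with all tuning estimated, along arbitrary sequences of covariance matrices $\Sigma$, coefficient vectors and grids. The assumptions are a fixed number of regressors with finite second moments, symmetric unimodal central errors, contamination of order $n^{-1/2}$, and regular preliminary fits that are consistent at any rate. The law is that of a tuned ridge rule in a Gaussian model, and it yields necessary and sufficient conditions for the usual normal limit. With the published criterion and grid, and bounded $\|\beta\|/\sigma$, that limit holds exactly when $n\lambda_{\min}(\Sigma)\to\infty$. If the design and $\beta\ne0$ are fixed and the same criterion is minimized over an interval $[0,\bar k_n]$ with $\bar k_n/\sqrt n\to\infty$, the limit is non-normal and its bias under point contamination is unbounded. A criterion built from the sandwich matrices has bounded asymptotic bias for every design. When its search covers $[0,n\lambda_{\min}]$, it gives the normal limit exactly when $n\lambda_{\min}^2\beta^\top\Sigma^{-1}\beta/\sigma^2\to\infty$.

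**Keywords:** asymptotic normality; bounded influence; generalized cross-validation; *M*-estimation; multicollinearity; ridge regression

## 1. Introduction

Ridge regression [1] stabilizes a linear fit whose predictors are nearly dependent, and robust ridge estimators [2] add protection against outliers. The ATLAS-Ridge estimator of Junaid et al. [3] combines a calibrated redescending loss with attenuation of leverage points. It is started at an *MM* fit [4] and tuned by a weighted form of generalized cross-validation (GCV) [5]. The main theorem of [3] gives asymptotic normality with a sandwich covariance, and a companion theorem allows the two loss parameters to be estimated.

Related theory treats the ingredients separately. Knight and Fu [6] and Knight [7] obtain limit laws for penalized least squares in nearly singular designs, with a deterministic penalty. Smucler and Yohai [8] treat penalized *MM*-estimators under a fixed design law. Unpenalized redescending estimators are studied with growing dimension in [9] and with a selected loss in [10]. For data-driven penalties, Mu et al. [11] analyze GCV when the normalized design matrix has a nonsingular limit, and Dæhlen et al. [12] study the effect of tuning on limit laws under a fixed distribution. The closest antecedent is due to Adusumilli et al. [13]. For signals local to the shrinkage target, they reduce cross-validated estimators to Gaussian shrinkage rules tuned by an unbiased risk estimate. None of these results appears to cover a selected penalty uniformly over the conditioning of the design. Three gaps remain in the theory of [3].

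First, the design is fixed and the grid is bounded. The limit is therefore that of the unpenalized estimator, and says nothing about multicollinearity severe enough for shrinkage to matter.

Second, the scale and the scatter are treated as known. That the nonconvex iteration returns the consistent root is assumed, as Condition S5 of [3].

Third, bounded influence is proved only for fixed tuning. The influence of an outlier on the whole procedure is left open.

This paper (i) derives the limit law of the computed, fully tuned estimator for arbitrary sequences of designs, signals and grids; (ii) gives necessary and sufficient conditions for the normal limit; and (iii) shows that the published criterion owes its normality and bounded influence to the cap on its grid, whereas a sandwich criterion has bounded asymptotic bias without any cap. The results assume fixed dimension, symmetric central errors, shrinking contamination and consistent preliminary fits.

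Several tools are borrowed. The Gaussian reduction follows the idea of [13], and the use of drifting subsequences follows [14]. Shrinking contamination neighborhoods are treated in [15]. Majorization by reweighted least squares and the orthogonality of odd scores are classical [16].

Section 2 gives the model, Section 3 the estimator, and Section 4 the results. Section 5 concludes. All proofs are in the Supplementary Materials that follow it.

## 2. Model and Contamination Framework

Let $p$ be fixed and let

$$
y_i=x_i^\top\beta+\sigma u_i,\qquad x_i=\Gamma z_i,\qquad i=1,\dots,n. \tag{1}
$$

The pairs $(z_i,u_i)$ are independent with law

$$
P_n=(1-\delta_n)P+\delta_nH,\qquad \delta_n=r/\sqrt n, \tag{2}
$$

where $P$, $H$ and $r\ge0$ are fixed. The law $H$ may be asymmetric and may place mass at bad-leverage points.

**Assumption 1.** *Under $P$, $\mathbb Ezz^\top=I$, and given $z$ the error $u$ has a density that is even, positive on $\mathbb R$ and nonincreasing in $|u|$. Also $\mathbb E_H\|z\|^2<\infty$.*

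The nonsingular matrix $\Gamma=\Gamma_n$, the vector $\beta=\beta_n$ and the scale $\sigma=\sigma_n>0$ are **arbitrary** deterministic sequences. Write $\Sigma=\Gamma\Gamma^\top$, and let $\lambda_{\min}$ be its smallest eigenvalue and $\kappa$ its condition number. No lower bound is placed on $\lambda_{\min}$. The errors need no moments and may be heteroscedastic. The penalty is applied to the regressors as they appear in Equation (1). Throughout, $\|v\|_A^2=v^\top Av$.

## 3. The ATLAS-Ridge Estimator

### 3.1. Definition

The loss family of [3] is

$$
w_{c,q}(t)=e^{-(|t|/c)^q},\qquad \psi_{c,q}(t)=t\,w_{c,q}(t),\qquad \rho_{c,q}(t)=\int_0^{|t|}\psi_{c,q}.
$$

Let $\tilde\beta$ be a bisquare *MM* fit with scale $\hat\sigma$. Let $(\hat m,\hat V)$ be estimates of the location and scatter of the $x_i$, with robust distances $RD_i$. For a fixed $\gamma\ge1$, put $c_i=\hat c_0\min\{1,(\chi^2_{p,0.975}/RD_i^2)^{\gamma/2}\}$. With $t_i(b)=(y_i-x_i^\top b)/\hat\sigma$, the objective is

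$$
\hat\sigma^2\sum_i\rho_{c_i,\hat q}\{t_i(b)\}+\tfrac k2\|b\|^2. \tag{3}
$$

The loss is calibrated in [3] from the $n^*$ absolute residuals not rejected by the *MM* fit. Let $\hat\alpha^{-1}$ be the mean logarithm of the ratios of the largest $\lfloor (n^*)^{0.6}\rfloor$ of them to the next largest. Then $\hat q=4-2\min(1,3/\hat\alpha)$, and $\hat c_0$ is set to give Gaussian efficiency $0.85+0.10\min(1,\hat\alpha/10)$.

### 3.2. Computation

With $W(b)=\operatorname{diag}[w_{c_i,\hat q}\{t_i(b)\}]$, the iteration is

$$
b^{(t+1)}=\{X^\top W(b^{(t)})X+kI\}^{-1}X^\top W(b^{(t)})y,\qquad b^{(0)}=\tilde\beta. \tag{4}
$$

Let $T_n\to\infty$, however slowly. The estimator $\hat\beta_k$ is any iterate of index at least $T_n$, or any limit point of the iterates. Neither convergence nor global minimization is assumed.

Define

$$
\hat M(b)=\sum_i\psi'_{c_i,\hat q}\{t_i(b)\}x_ix_i^\top,\qquad \hat Q(b)=\hat\sigma^2\sum_i\psi^2_{c_i,\hat q}\{t_i(b)\}x_ix_i^\top .
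$$

The sandwich estimate of [3] is $\widehat{\operatorname{Cov}}_k=(\hat M+kI)^{-1}\hat Q(\hat M+kI)^{-1}$, evaluated at $\hat\beta_k$.

### 3.3. Selection of the Shrinkage Parameter

The grid $\mathcal K_n$ is any deterministic compact subset of $[0,\infty)$ containing $0$. In [3] it consists of $0$ and 39 fixed points in $[10^{-4},10^4]$.

**Rule G** is the rule of [3]. With $W_{\rm ref}=W(\tilde\beta)$, it minimizes

$$
C_G(k)=\frac{n^{-1}\|y-X\hat\beta_k\|^2_{W_{\rm ref}}}{\{1-df(k)/n\}^2},\qquad df(k)=\operatorname{tr}\{(X^\top W_{\rm ref}X+kI)^{-1}X^\top W_{\rm ref}X\}. \tag{5}
$$

**Rule S** evaluates $\hat M$ and $\hat Q$ at the unpenalized fit $\hat\beta_0$ and minimizes

$$
C_S(k)=\|\hat\beta_k-\hat\beta_0\|^2_{\hat M}+2\operatorname{tr}\{(\hat M+kI)^{-1}\hat Q\}. \tag{6}
$$

It selects $k=0$ if $\hat M$ is not positive definite. This is a Wald form of the information criteria in [17,18].

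The selected value $\hat k\in\mathcal K_n$ is measurable. It need only attain the infimum to within $o_p(\sigma^2/n)$ for Rule G, or $o_p(\sigma^2)$ for Rule S.

## 4. Theoretical Properties

### 4.1. The Tuning Quantities

For $\eta=(s,c,q,m,V)$ define

$$
c_\eta(z)=sc\min\Big\{1,\big(\chi^2_{p,0.975}/\|z-m\|^2_{V^{-1}}\big)^{\gamma/2}\Big\},\qquad w_\eta(z,u)=w_{c_\eta(z),q}(u),\qquad \psi_\eta=u\,w_\eta .
$$

A dot denotes differentiation in $u$, and $\psi^B$ is the bisquare score of the *MM* fit.

**Assumption 2.** *With probability tending to one, $\sum_i\psi^B\{t_i(\tilde\beta)\}x_i=0$. In probability, $\Gamma^\top(\tilde\beta-\beta)/\sigma\to0$ and*

$$
\hat\eta=(\hat\sigma/\sigma,\ \hat c_0,\ \hat q,\ \Gamma^{-1}\hat m,\ \Gamma^{-1}\hat V\Gamma^{-\top})\to\eta^*=(s^*,c^*,q^*,m^*,V^*),
$$

*where $s^*,c^*>0$, $q^*\ge2$ and $V^*\succ0$. With $\psi_1(u)=s^*\psi^B(u/s^*)$, the matrix $M_1=\mathbb E_P[\dot\psi_1zz^\top]$ is nonsingular.*

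No rate is required. For equivariant preliminary estimators, the standardized quantities do not depend on $(\Gamma,\beta,\sigma)$, so these limits are ordinary consistency. Conditions for the *MM* and exact minimum covariance determinant estimators are given in [4,19,20]. The matrix $M_1$ is nonsingular if the error density is strictly decreasing in $|u|$ near zero. The part of the assumption concerning the loss is verified next.

**Proposition 1 (Limit of the calibration).** *Suppose that Assumption 1 and the limits for $\tilde\beta$ and $\hat\sigma$ hold, and that an observation is rejected when $|t_i(\tilde\beta)|$ exceeds a fixed positive cutoff. Then, in probability, $\hat\alpha\to\infty$, $\hat q\to4$, and $\hat c_0$ tends to the unique constant giving Gaussian efficiency $0.95$ at $q=4$.*

### 4.2. The Limit Law

Write $w=w_{\eta^*}$ and $\psi=\psi_{\eta^*}$, and put

$$
A=\mathbb E_P[wzz^\top],\qquad M=\mathbb E_P[\dot\psi zz^\top],\qquad Q=\mathbb E_P[\psi^2zz^\top],\qquad \tau^2=\mathbb E_P[wu^2].
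$$

Lemma S1 shows that $0\prec M\prec A$. Let $\xi=(M^{-1}\psi z,\ M_1^{-1}\psi_1z)\in\mathbb R^{2p}$, and define

$$
(Z_n,U_n)=n^{-1/2}\sum_i\xi(z_i,u_i),\qquad (Z,U)\sim\mathcal N\big(r\,\mathbb E_H\xi,\ \operatorname{Cov}_P\xi\big).
$$

Estimation errors are measured by

$$
\hat\theta_k=\sqrt n\,\Gamma^\top(\hat\beta_k-\beta)/\sigma,\qquad \hat\theta=\hat\theta_{\hat k}.
$$

In these coordinates the penalty is $\frac12\|\theta+\nu\|_K^2$, where $K=K_k=k(n\Gamma^\top\Gamma)^{-1}$ and $\nu=\sqrt n\,\Gamma^\top\beta/\sigma$. The Gaussian ridge path is

$$
\theta_k^\circ(Z)=(M+K)^{-1}(MZ-K\nu). \tag{7}
$$

With $R=U+A^{-1}M(Z-U)$, the Gaussian versions of the two criteria are

$$
\begin{aligned}
J_G(k)&=\|\theta_k^\circ(Z)-R\|_A^2+2\tau^2\operatorname{tr}\{(A+K)^{-1}A\},\\
J_S(k)&=\|\theta_k^\circ(Z)-Z\|_M^2+2\operatorname{tr}\{(M+K)^{-1}Q\}.
\end{aligned} \tag{8}
$$

Let $\Theta_n(Z,U)$ be the value of $\theta_k^\circ(Z)$ at the smallest minimizer over $\mathcal K_n$ of the relevant criterion.

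**Theorem 1 (Limit law under arbitrary multicollinearity).** *Under Assumptions 1 and 2, $(Z_n,U_n)\to_d(Z,U)$, and the following hold.*

*(a) For every $C_0<\infty$,*

$$
\sup\Big\{\|\hat\theta_k-\theta_k^\circ(Z_n)\|:\ k\ge0,\ \min\big(\|\hat\theta_k\|,\|\theta_k^\circ(Z_n)\|\big)\le C_0\Big\}\to_p0,
$$

*where an empty supremum is zero.*

*(b) For either rule, $\hat\theta=\Theta_n(Z_n,U_n)+o_p(1)$. The bounded Lipschitz distance between the laws of $\hat\theta$ and $\Theta_n(Z,U)$ tends to zero.*

The sequences are arbitrary, so for equivariant preliminary estimators the convergence is uniform in $(\Gamma,\beta,\sigma,\mathcal K_n)$. The effective amount of shrinkage is measured by

$$
\Delta_n(k)=\frac{k}{k+n\lambda_{\min}}+\frac{\sqrt n\,k}{\sigma}\,\big\|\Sigma^{1/2}(n\Sigma+kI)^{-1}\beta\big\|. \tag{9}
$$

**Corollary 1 (Asymptotic normality with estimated tuning).** *Under Assumptions 1 and 2, let $\hat k\ge0$ be any data-dependent choice with $\Delta_n(\hat k)\to_p0$. Then*

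$$
\hat\theta=Z_n+o_p(1),\qquad n\sigma^{-2}\,\Gamma^\top\widehat{\operatorname{Cov}}_{\hat k}\,\Gamma\to_pM^{-1}QM^{-1}.
$$

For a fixed model, a bounded grid and $r=0$, this gives the conclusions of Theorems 1 and 2 of [3]. The scale and scatter are now estimated, Condition S5 is replaced by consistency of the start, and second moments replace fourth moments. Taking $\hat k=0$ shows that, when $r=0$, the unpenalized Wald region is asymptotically valid under any multicollinearity.

### 4.3. Thresholds for Asymptotic Normality

Say that **the normal limit holds** if $\hat\theta\to_dZ$. For $r=0$, this is the limit $\mathcal N(0,M^{-1}QM^{-1})$ asserted in [3]. Put

$$
\Lambda_n=n\lambda_{\min}^2\,\beta^\top\Sigma^{-1}\beta/\sigma^2. \tag{10}
$$

**Theorem 2 (Necessary and sufficient conditions).** *Under Assumptions 1 and 2, and for either rule, the normal limit holds if and only if $\Delta_n(\hat k)\to_p0$.*

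*(a) For Rule G, it holds if and only if there is no subsequence with points $k_n\in\mathcal K_n$ for which $\Delta_n(k_n)$ has a finite positive limit. In particular:*

- *if the grid is a fixed finite set with a positive point and $\|\beta\|/\sigma$ is bounded, it holds if and only if $n\lambda_{\min}\to\infty$;*
- *if $\Gamma$, $\sigma$ and $\beta\ne0$ are fixed and $\mathcal K_n=[0,\bar k_n]$, it holds if and only if $\bar k_n=o(\sqrt n)$.*

*(b) For Rule S, it holds for every grid if $\Lambda_n\to\infty$. This condition is also necessary when $\mathcal K_n\supseteq[0,n\lambda_{\min}]$.*

To interpret part (b), let $\|\beta\|$, $\sigma$ and $\lambda_{\max}(\Sigma)$ be bounded away from zero and infinity, and let $\mathcal K_n\supseteq[0,n\lambda_{\min}]$. Then $\Lambda_n$ is of order at least $n/\kappa^2$. This order is attained when $\beta$ lies along the leading eigenvector, the orientation used in the main simulations of [3]. The normal limit therefore holds for every orientation exactly when $\kappa=o(\sqrt n)$. For $\beta$ along the last eigenvector, the threshold is $\kappa=o(n)$.

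The same threshold governs the classical procedure.

**Corollary 2 (Ordinary ridge regression).** *In place of Assumptions 1 and 2, suppose that $r=0$, $\mathbb Ezz^\top=I$, $\mathbb E[uz]=0$, $\mathbb E[u^2(1+\|z\|^2)]<\infty$ and $\mathbb E[u^2zz^\top]\succ0$. Then Theorem 2(b) holds for least-squares ridge regression tuned by ordinary GCV, with $Z\sim\mathcal N(0,\mathbb E[u^2zz^\top])$.*

### 4.4. Influence of Contamination on the Whole Procedure

**Theorem 3 (Asymptotic bias).** *Let Assumptions 1 and 2 hold.*

*(a) Let $\Gamma$, $\sigma$ and $\beta\neq0$ be fixed, let $\mathcal K_n=[0,\bar k_n]$ with $\bar k_n/\sqrt n\to\infty$, and put $v=M^{-1}\Gamma^{-1}\beta/\sigma$. For Rule G,*

$$
\big(\hat k/\sqrt n,\ \hat\theta\big)\to_d\big(t^*,\ Z-t^*v\big),\qquad t^*=\frac{\{v^\top(A-M)(Z-U)\}_+}{v^\top Av}. \tag{11}
$$

*The law of $Z-t^*v$ is not normal. If $r=0$, then $\Pr(t^*=0)=1/2$. If $r>0$, the mean of $Z-t^*v$ is unbounded as $H$ ranges over point masses.*

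*(b) For Rule S and all sequences $(\Gamma,\beta,\sigma,\mathcal K_n)$,*

$$
\|\mathbb E\,\Theta_n(Z,U)\|_M\le r\sup_{z,u}\|M^{-1}\psi(z,u)z\|_M+\{2\operatorname{tr}(M^{-1}Q)\}^{1/2}<\infty. \tag{12}
$$

*If $\Lambda_n\to\infty$, the fully tuned estimator is asymptotically linear, with the bounded influence function $M^{-1}\psi(z,u)z$.*

The two rules differ because Equation (5) is centered at a fit that depends to first order on the *MM*-estimator. Shrinkage is then selected whenever it moves the estimate toward that fit. In this way $\hat k$ transmits the unbounded leverage influence of the *MM*-estimator.

**Remark 1 (Scope of Theorem 3).** Part (a) does not contradict [3], whose grid stops at $10^4=o(\sqrt n)$. It shows that the normal limit there depends on this cap. At the sample sizes used in [3], which are at most 3500, the cap exceeds $160\sqrt n$.

**Remark 2 (Reference weights).** The weights in Equation (5) could instead be read as the bisquare weights $w_1=\psi_1(u)/u$ of the *MM* fit. In that case, replace $(R,A,\tau^2)$ in $J_G$ by $(U,\mathbb E_P[w_1zz^\top],\mathbb E_P[w_1u^2])$. Replace both $A$ and $A-M$ in Equation (11) by $\mathbb E_P[w_1zz^\top]$. All conclusions then hold with the same proofs.

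## 5. Conclusions

Under the stated assumptions, the computed ATLAS-Ridge estimator behaves like a tuned Gaussian ridge rule for every degree of multicollinearity. This determines when its usual normal approximation is correct. The published criterion needs a restricted search to be asymptotically normal with bounded influence. Equation (6) keeps the bias bounded on any grid and gives normality whenever $\Lambda_n\to\infty$.

The results give no convergence rates or finite-sample comparisons. They do not cover growing dimension, asymmetric central errors or data-dependent standardization of the penalty. Consistency of the preliminary fits is assumed. In particular, it is not proved here for the deterministic scatter algorithm used in [3].

## Supplementary Materials

Constants $C$ do not depend on $n$ or $k$, and $\asymp$ denotes equality up to such constants.

### S1. Local Expansions

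**Lemma S1.** *On a small compact convex neighborhood of $\eta^*$, the functions $w_\eta$, $u^2w_\eta$, $\dot\psi_\eta$ and $\psi_\eta^2$ are bounded and jointly continuous, and*

$$
\|\psi_\eta z\|\le C,\qquad \|\psi_\eta z-\psi_{\eta'}z\|\le C\|\eta-\eta'\|.
$$

*Moreover, $0\prec M\prec A$ and $\operatorname{Cov}_P\xi\succ0$.*

**Proof.** Boundedness and continuity follow from the formulas, since $\dot\psi_\eta=w_\eta\{1-q(|u|/c_\eta)^q\}$. The function $\psi_{c,q}$ and its derivatives in $\log c$ and $q$ are bounded by $Cc$. Because $\gamma\ge1$, we have $c_\eta(z)(1+\|z\|)\le C$.

Let $D=\|z-m\|_{V^{-1}}$. The gradient of $\log D^2$ in $(m,V)$ is at most $C(D+D^2)/D^2$, which is bounded where the attenuation is active. Hence $\log c_\eta(z)$ is Lipschitz in $\eta$, uniformly in $z$. The two displayed bounds follow.

The formula for $\dot\psi$ gives $A-M\succ0$. Let $b_l$ be the half-length of the interval on which the conditional density of $u$ exceeds $l$. Fubini's theorem gives

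$$
\mathbb E_P[\dot\psi\mid z]=\int_0^\infty2\psi(z,b_l)\,dl>0,
$$

so $M\succ0$.

Finally, $\xi$ has mean zero under $P$. Suppose that $a^\top z\,\psi+b^\top z\,\psi_1=0$ almost surely. For large $|u|$ we have $\psi_1=0$ and $\psi\ne0$. Thus $a^\top z=0$ almost surely, so $a=0$, and then $b=0$. ∎

Put $u_i(\theta)=u_i-z_i^\top\theta/\sqrt n$ and

$$
S_n(\theta)=n^{-1/2}\sum_i\psi_{\hat\eta}\{z_i,u_i(\theta)\}z_i.
$$

Let $A_n(\theta)$, $M_n(\theta)$ and $Q_n(\theta)$ be the averages of $h\{z_i,u_i(\theta)\}z_iz_i^\top$ for $h=w_{\hat\eta}$, $\dot\psi_{\hat\eta}$ and $\psi^2_{\hat\eta}$, respectively. Let $\tilde\theta=\sqrt n\,\Gamma^\top(\tilde\beta-\beta)/\sigma$.

**Lemma S2.** *For every $\epsilon_n\to0$, uniformly over $\|\theta\|\le\epsilon_n\sqrt n$,*

$$
(A_n,M_n,Q_n)(\theta)\to_p(A,M,Q),\qquad n^{-1}\sum_iw_{\hat\eta}\{z_i,u_i(\theta)\}u_i(\theta)^2\to_p\tau^2,
$$

$$
S_n(\theta)=M(Z_n-\theta)+o_p(1)(1+\|\theta\|).
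$$

*Also $(Z_n,U_n)\to_d(Z,U)$ and $\tilde\theta=U_n+o_p(1)$.*

**Proof.** For each bounded continuous function $h_\eta$ in Lemma S1, the modulus

$$
(1+\|z\|^2)\sup_{\|\eta-\eta^*\|\le\epsilon,\ \|t\|\le\epsilon}\big|h_\eta(z,u-z^\top t)-h_{\eta^*}(z,u)\big|
$$

is at most $C(1+\|z\|^2)$ and tends to zero pointwise as $\epsilon\to0$. Dominated convergence, Markov's inequality and the law of large numbers give the first display.

Generate the sample by drawing from $P$ and then replacing each row, with probability $\delta_n$, by a draw from $H$. A class that is Lipschitz in a bounded finite-dimensional parameter, with a square-integrable Lipschitz constant, is Donsker ([21], Example 19.7). This applies to $\{\psi_\eta z\}$. Every member has $P$-mean zero by symmetry. Asymptotic equicontinuity therefore shows that replacing $\hat\eta$ by $\eta^*$ changes the normalized score of the original draws by $o_p(1)$.

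The $O_p(\sqrt n)$ replaced rows add $O_p(\|\hat\eta-\eta^*\|)$ to this difference. Hence $S_n(0)=MZ_n+o_p(1)$. Integrating $\nabla S_n=-M_n$ gives the second display. In the same construction, the replacements shift $n^{-1/2}\sum_i\xi(z_i,u_i)$ by $r\,\mathbb E_H\xi+o_p(1)$. The central limit theorem then gives the limit of $(Z_n,U_n)$.

The argument also applies to $s\psi^B(u/s)z$, whose Lipschitz constant in $s$ is $C\|z\|$. Since $\tilde\theta=o_p(\sqrt n)$, its estimating equation reads

$$
0=M_1(U_n-\tilde\theta)+o_p(1)(1+\|\tilde\theta\|).
$$

Thus $\tilde\theta=U_n+o_p(1)$. ∎

### S2. Proof of Proposition 1

Let $c_R$ be the cutoff and fix $0<\epsilon<c_R$. For large $C$, the set

$$
\{\|z\|\le C,\ \ c_R-2\epsilon/3<|u|/s^*<c_R-\epsilon/3\}
$$

has positive $P$-probability. With probability tending to one, it contains a fixed positive fraction of the sample, and all these observations have $|t_i(\tilde\beta)|\in(c_R-\epsilon,c_R)$. Only $o(n)$ order statistics enter $\hat\alpha$, so $\hat\alpha^{-1}\le\log\{c_R/(c_R-\epsilon)\}$. Hence $\hat\alpha\to_p\infty$.

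For standard normal $N$, put $f(t)=\mathbb E[N^2e^{-t|N|^q}]$. Integration by parts shows that the Gaussian efficiency is $f(t)^2/f(2t)$ at $t=c^{-q}$. Since $\log f$ is strictly convex, this ratio is strictly decreasing in $t$. It tends to $1$ as $t\to0$. It tends to $0$ as $t\to\infty$, where $f(t)\asymp t^{-3/q}$. The calibrated constant is therefore unique and continuous in the shape and the target efficiency. ∎

### S3. Proof of Theorem 1(a)

Write $\theta^\circ=\theta_k^\circ(Z_n)$. By tightness, after enlarging $C_0$, we may work where $\|Z_n\|+\|\tilde\theta\|\le C_0$. Every estimate below is uniform in $k$.

In local coordinates, Equation (4) is the map $\mathcal T$ defined by

$$
\{A_n(\theta)+K\}\mathcal T(\theta)=A_n(\theta)\theta+S_n(\theta)-K\nu. \tag{S1}
$$

*Step 1: if $\theta^\circ$ is bounded, the iterates approach it.* Since $K(\theta^\circ+\nu)=M(Z_n-\theta^\circ)$, Equation (S1) gives

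$$
\{A_n(\theta)+K\}\{\mathcal T(\theta)-\theta^\circ\}=\{A_n(\theta)-M\}(\theta-\theta^\circ)+S_n(\theta)-M(Z_n-\theta).
$$

We have $(A_n+K)^{-1}\preceq A_n^{-1}$. Also $\|I-A^{-1/2}MA^{-1/2}\|<\varrho$ for some $\varrho<1$. By Lemma S2, with probability tending to one,

$$
\|\mathcal T(\theta)-\theta^\circ\|_A\le\varrho\|\theta-\theta^\circ\|_A+o_p(1),
$$

uniformly over $\theta$ and $\theta^\circ$ in any fixed ball.

An $A$-ball about $\theta^\circ$, with fixed radius large enough to contain $\tilde\theta$, is thus mapped into itself. Consequently $\|\hat\theta_k-\theta^\circ\|_A\le C\varrho^{T_n}+o_p(1)$. The same bound holds for limit points.

*Step 2: if $\hat\theta_k$ is bounded, so is $\theta^\circ$.* Divide Equation (3) by $\sigma^2$ and write it as $F=L_n+\frac12\|\theta+\nu\|_K^2$, where $\nabla L_n=-S_n$. Because $t\mapsto\rho_{c,q}(\sqrt t)$ is concave,

$$
\bar L(\theta):=L_n(\tilde\theta)-S_n(\tilde\theta)^\top(\theta-\tilde\theta)+\tfrac12\|\theta-\tilde\theta\|^2_{A_n(\tilde\theta)}\ \ge\ L_n(\theta).
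$$

The first iterate $\theta^{(1)}$ minimizes $\bar F=\bar L+\frac12\|\theta+\nu\|_K^2$. The same majorization at later steps gives $F(\hat\theta_k)\le F(\theta^{(1)})\le\bar F(\theta^{(1)})$. Therefore

$$
\tfrac12\|\hat\theta_k-\theta^{(1)}\|^2_{A_n(\tilde\theta)}\le\bar F(\hat\theta_k)-\bar F(\theta^{(1)})\le\bar L(\hat\theta_k)-L_n(\hat\theta_k).
$$

The function $\bar L-L_n$ and its gradient vanish at $\tilde\theta$. By Lemma S2, its Hessian is bounded on fixed balls with probability tending to one. The right side is therefore bounded, and so is $\theta^{(1)}$.

By Equation (S1), the vector $K(\theta^{(1)}+\nu)=S_n(\tilde\theta)+A_n(\tilde\theta)(\tilde\theta-\theta^{(1)})$ is bounded. Finally,

$$
(M+K)(\theta^\circ-\theta^{(1)})=M(Z_n-\theta^{(1)})-K(\theta^{(1)}+\nu),
$$

and $(M+K)^{-1}\preceq M^{-1}$. Thus $\theta^\circ$ is bounded, and Step 1 applies. ∎

### S4. Limits of Ridge Paths

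Choose a matrix $O_n$, equal to $M^{-1/2}$ times an orthogonal matrix, such that $O_n^\top K_kO_n=\operatorname{diag}(k/\ell_j)$. Then $\min_j\ell_j\asymp n\lambda_{\min}$. Transform $\theta,\nu,Z,U$ by $O_n^{-1}$, and transform $M,A,Q,K$ by $O_n^\top(\cdot)O_n$. Choose the signs of the columns so that $\nu_j\ge0$. In these coordinates $M=I$ and

$$
\theta_k^\circ(Z)_j=(1-a_j)Z_j-g_j,\qquad a_j(k)=\frac{k}{k+\ell_j},\qquad g_j(k)=a_j(k)\nu_j. \tag{S2}
$$

Write $e(k)=(a(k),g(k))$ and $E_n=\{e(k):k\in\mathcal K_n\}$. For $e=(a,g)$, let $\theta(e;Z)$ be the vector in Equation (S2).

In the original coordinates, $g(k)$ corresponds to $(M+K)^{-1}K\nu$. The identity

$$
(M+K)^{-1}=\{I+(M+K)^{-1}(I-M)\}(I+K)^{-1},
$$

and its counterpart with $M$ and $I$ interchanged, give $\|g(k)\|\asymp\|(I+K)^{-1}K\nu\|$. The last quantity is the second term of Equation (9), and $\max_ja_j(k)$ has the order of the first. Hence

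$$
\|e(k)\|\asymp\Delta_n(k). \tag{S3}
$$

Call a subsequence *regular* if $O_n$ converges, each $\nu_j$ has a limit $\nu_j^\infty\in[0,\infty]$, and $E_n$ converges to a closed set $E$. Set convergence means that $E$ contains all cluster points of sequences $e_n\in E_n$, and that each point of $E$ is the limit of such a sequence. Since $0\in E_n$, every subsequence has a regular subsequence, by compactness of set convergence ([22], Theorem 4.18). Along it the transformed $A$, $Q$ and Gaussian law converge, and the same letters denote their limits.

The set $E$ contains $0$ and is totally ordered coordinatewise, because each $E_n$ is. On $E$,

$$
g_j=a_j\nu_j^\infty\quad\text{if }\nu_j^\infty<\infty,\qquad a_j=0\quad\text{if }\nu_j^\infty=\infty. \tag{S4}
$$

Thus $e\mapsto\theta(e;Z)$ is injective on $E$ whenever $Z_j\ne-\nu_j^\infty$ for all $j$.

With $D=\operatorname{diag}(a_j)$, we have $(A+K)^{-1}=\{(I-D)A+D\}^{-1}(I-D)$. The matrix in braces is invertible for every $a\in[0,1]^p$. Indeed, a null vector $x$ satisfies $x_j(Ax)_j\le0$ for all $j$, so $x=0$. The trace term in $J_G$ therefore extends to a continuous function $\pi(a)$ with $0\le\pi(a)\le\pi(0)=2\tau^2p$. Both criteria converge locally uniformly in $(e,Z,U)$, to

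$$
J_G(e)=\|\theta(e;Z)-R\|_A^2+\pi(a),\qquad J_S(e)=\sum_j(a_jZ_j+g_j)^2+2\sum_j(1-a_j)Q_{jj}.
$$

**Lemma S3.** *Fix a regular subsequence and either criterion. For Lebesgue-almost every $\zeta=(Z,U)$, the limiting criterion has a unique minimizer $e^*(\zeta)$ on $E$. At such a point, if $\zeta_n\to\zeta$ and $e_n\in E_n$ minimizes the $n$th criterion at $\zeta_n$ to within $o(1)$, then $e_n\to e^*(\zeta)$.*

**Proof.** Minimizers exist because the criteria are coercive in $g$.

For $J_G$, fix $Z$. Since $A-M\succ0$, the map $U\mapsto R$ is an affine bijection. The function $\min_EJ_G-\|R\|_A^2$ is a finite infimum of affine functions of $R$. It is therefore concave and differentiable almost everywhere. At a point of differentiability, its gradient equals $-2A\theta(e;Z)$ for every minimizer $e$. Injectivity and Fubini's theorem give uniqueness almost everywhere.

For $J_S$, the function $\min_EJ_S-\|Z\|^2$ is concave in $Z$, because $a_j\le1$. At a point of differentiability, all minimizers share the values $a_j(a_jZ_j+g_j)$. If $\nu_j^\infty<\infty$, this value is $a_j^2(Z_j+\nu_j^\infty)$, which determines $a_j$ and $g_j$ off a null set. For the other indices $a_j=0$. Equality of the criterion values then shows that the minimizers share the sum of $g_j^2$ over those indices. Since $g\ge0$ and $E$ is totally ordered, the minimizers coincide.

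For the last claim, comparison with $0\in E_n$ shows that $e_n$ is bounded. Every cluster point lies in $E$. Comparison with a sequence in $E_n$ tending to $e^*(\zeta)$ shows that the cluster point is a minimizer. ∎

### S5. Proofs of Theorem 1(b) and Corollary 1

Work first in the original local coordinates. For Rule G, put $\hat A=A_n(\tilde\theta)$. The sum $\sum_iw_i^{\rm ref}u_i(\theta)^2$ is minimized at

$$
R_n=\tilde\theta+\hat A^{-1}S_n(\tilde\theta)=U_n+A^{-1}M(Z_n-U_n)+o_p(1).
$$

Its minimum is $n\tau_n^2$, where $\tau_n^2\to_p\tau^2$ by Lemma S2. Also $df(k)=\operatorname{tr}\{(\hat A+K)^{-1}\hat A\}\in[0,p]$. Expanding the denominator of Equation (5) gives, uniformly in $k$,

$$
\hat J(k):=n\sigma^{-2}C_G(k)-n\tau_n^2=\{1+O(n^{-1})\}\|\hat\theta_k-R_n\|^2_{\hat A}+2\tau_n^2\,df(k)+O(\tau_n^2/n).
$$

For Rule S, part (a) gives $\hat\theta_0=Z_n+o_p(1)$, and

$$
\hat J(k):=\sigma^{-2}C_S(k)=\|\hat\theta_k-\hat\theta_0\|^2_{M_n(\hat\theta_0)}+2\operatorname{tr}\big[\{M_n(\hat\theta_0)+K\}^{-1}Q_n(\hat\theta_0)\big].
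$$

In both cases the trace terms differ from those in Equation (8) by $o_p(1)$, uniformly in $K\succeq0$. This follows from

$$
(\hat A+K)^{-1}-(A+K)^{-1}=(\hat A+K)^{-1}(A-\hat A)(A+K)^{-1}
$$

and its analogue for $M$.

Let $J_n$ be the relevant criterion in Equation (8), evaluated at $(Z_n,U_n)$, and let $k^\circ$ be its smallest minimizer. Comparison with $k=0$ shows that $\hat\theta_{\hat k}$ and $\theta^\circ_{k^\circ}(Z_n)$ are $O_p(1)$. Part (a) therefore applies at both $\hat k$ and $k^\circ$. It gives $\hat\theta=\theta^\circ_{\hat k}(Z_n)+o_p(1)$ and

$$
J_n(\hat k)=\hat J(\hat k)+o_p(1)\le\hat J(k^\circ)+o_p(1)=J_n(k^\circ)+o_p(1).
$$

Along a regular subsequence, the vector $(Z_n,U_n,e(\hat k),e(k^\circ))$ is tight. Take any weakly convergent further subsequence and apply Skorokhod's representation, including the error $J_n(\hat k)-J_n(k^\circ)$ as a coordinate. Since $(Z,U)$ has a density, Lemma S3 shows that, in the coordinates of Section S4,

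$$
\big(Z_n,U_n,e(\hat k),e(k^\circ)\big)\to_d(Z,U,e^*,e^*),\qquad e^*=e^*(Z,U). \tag{S5}
$$

Thus $\hat\theta-\Theta_n(Z_n,U_n)\to_p0$ and $\hat\theta\to_d\theta(e^*;Z)$. Lemma S3 also gives $\Theta_n(Z,U)\to_d\theta(e^*;Z)$. Every subsequence has a regular subsequence, so part (b) follows. ∎

For Corollary 1, Equation (S3) gives $\theta_{\hat k}^\circ(Z_n)=Z_n+o_p(1)$, and part (a) transfers this to $\hat\theta$. Moreover, $\|K_{\hat k}\|=\hat k/(n\lambda_{\min})\to_p0$. The standardized sandwich equals $(M_n+K_{\hat k})^{-1}Q_n(M_n+K_{\hat k})^{-1}$ evaluated at $\hat\theta$, so Lemma S2 completes the proof. ∎

### S6. Proofs of Theorem 2 and Corollary 2

Along a regular subsequence, put $\Theta=\theta(e^*;Z)$. Equation (S4) gives

$$
|\Theta_j+\nu_j^\infty|\le|Z_j+\nu_j^\infty|\quad\text{if }\nu_j^\infty<\infty,\qquad \Theta_j\le Z_j\quad\text{otherwise}.
$$

If $\Theta$ and $Z$ have the same law, these inequalities are almost surely equalities, which forces $e^*=0$ almost surely. The converse is immediate. The normal limit thus holds exactly when $e^*=0$ almost surely along every regular subsequence. By Equations (S3) and (S5), this is equivalent to $\Delta_n(\hat k)\to_p0$.

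*Rule G.* If $E=\{0\}$, then $e^*=0$. Otherwise take $0\ne e\in E$. Choose $Z$ with $\theta(e;Z)\ne Z$, and set $R=\theta(e;Z)$. Then

$$
J_G(e)=\pi(a)\le\pi(0)<J_G(0).
$$

The strict inequality persists on an open set of $(Z,R)$. This set has positive probability, so $\Pr(e^*\neq0)>0$. The normal limit therefore holds exactly when every limit set is $\{0\}$. By Equation (S3), this is the stated condition.

For fixed $k>0$, the second term of Equation (9) is at most

$$
\frac{\|\beta\|}{\sigma}\min\Big\{\frac{\sqrt k}{2},\ \frac{k}{\sqrt{n\lambda_{\min}}}\Big\}.
$$

With $\|\beta\|/\sigma$ bounded, $\Delta_n(k)$ is therefore bounded, and it tends to zero along a subsequence exactly when $n\lambda_{\min}\to\infty$ along it. This proves the first special case. In the second, $\Delta_n$ is continuous and $\Delta_n(k)\asymp\sqrt n\,k/(k+n)$, which gives the condition $\bar k_n=o(\sqrt n)$.

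*Rule S.* Put $k_*=n\lambda_{\min}$. The commuting matrices $n\Sigma$ and $n\Sigma+k_*I$ differ by a factor of at most two. The comparison preceding Equation (S3) therefore gives $\|g(k_*)\|^2\asymp\Lambda_n$.

Suppose that $\Lambda_n\to\infty$. Each $a_j$ is concave and increasing with $a_j(0)=0$, so

$$
\|g(k)\|\ge\min(1,k/k_*)\,\|g(k_*)\|.
$$

If $e(k_n)$ converges, then $k_n/k_*\to0$ and hence $a(k_n)\to0$. Thus $a=0$ throughout $E$, and $J_S(e)-J_S(0)=\|g\|^2$. It follows that $e^*=0$.

Conversely, let $\Lambda_n$ be bounded along a regular subsequence, and let $\mathcal K_n\supseteq[0,k_*]$. For $0<\epsilon<1$,

$$
a_j(\epsilon k_*)\le C\epsilon\,a_j(k_*),\qquad \max_ja_j(\epsilon k_*)\ge\epsilon/C.
$$

Hence $E$ contains a point with $\|g\|\le C\epsilon$ and $\max_ja_j\ge\epsilon/C$. At $Z=0$,

$$
J_S(e)-J_S(0)=\|g\|^2-2\sum_ja_jQ_{jj}<0
$$

for small $\epsilon$. This persists near $Z=0$, so $\Pr(e^*\ne0)>0$. ∎

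For Corollary 2, take $w\equiv1$, $M=A=I$, $Z_n=n^{-1/2}\sum_iu_iz_i$ and $\hat A=n^{-1}\sum_iz_iz_i^\top\to_pI$. With $\theta^\circ=\theta_k^\circ(Z_n)$, the ridge solution satisfies

$$
(\hat A+K)(\hat\theta_k-\theta^\circ)=(I-\hat A)\theta^\circ,\qquad (I+K)(\hat\theta_k-\theta^\circ)=(I-\hat A)\hat\theta_k.
$$

These identities give Theorem 1(a). The GCV expansion in Section S5 holds with $R_n=\hat\theta_0$ and $\tau^2=\mathbb Eu^2>0$. Its Gaussian criterion is $J_S$ with $\tau^2I$ in place of $Q$ in the trace. The remaining arguments for Rule S require only that this matrix be positive definite and that $Z$ have a positive density. ∎

### S7. Proof of Theorem 3

(a) Since $\|g(k)\|\asymp\sqrt n\,k/(k+n)$, a bounded sequence $g(k_n)$ has $k_n=O(\sqrt n)$. If $k_n/\sqrt n\to t$, then, in the original local coordinates, $K\to0$ and $(M+K)^{-1}K\nu\to tv$. The limit path is thus $\{Z-tv:t\ge0\}$, on which the trace term is constant. Minimizing $\|Z-R-tv\|_A^2$ and using $A(Z-R)=(A-M)(Z-U)$ gives $t^*$. Equation (11) follows from Equation (S5).

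Put $Y_1=v^\top AZ$ and $Y_2=v^\top(A-M)(Z-U)$. Then $v^\top A(Z-t^*v)=Y_1-(Y_2)_+$. By Lemma S1, $Y_2$ is a nondegenerate normal variable. It is centered when $r=0$, which gives $\Pr(t^*=0)=1/2$.

Write $Y_1=bY_2+Y_3$, with $Y_3$ independent of $Y_2$. By Cramér's decomposition theorem, the independent summands of a normal variable are normal or constant. It therefore suffices to show that $bY_2-(Y_2)_+$ is neither. If $0\le b\le1$, it is nonconstant and nonpositive. Otherwise its density jumps at zero, because the two slopes $b$ and $b-1$ have the same sign and different magnitudes. The limit law is therefore not normal.

For the bias,

$$
\mathbb E\{Y_1-(Y_2)_+\}\le\mathbb E(Y_1-Y_2)=v^\top M\,\mathbb EZ+v^\top(A-M)\,\mathbb EU.
$$

The first term on the right is bounded in $H$, by Lemma S1. Let $H$ be the point mass at $(z_0,u_0)$, where $\psi_1(u_0)>0$ and $z_0=-hM_1^{-1}(A-M)v$. The second term is then

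$$
-rh\,\psi_1(u_0)\,\|M_1^{-1}(A-M)v\|^2,
$$

which tends to $-\infty$ as $h\to\infty$.

(b) Comparison with $k=0$ gives $\|\Theta_n(Z,U)-Z\|_M^2\le2\operatorname{tr}(M^{-1}Q)$ for every $Z$. Also $\mathbb EZ=r\,\mathbb E_H[M^{-1}\psi z]$, and $\psi z$ is bounded by Lemma S1. This proves Equation (12). The last statement follows from Theorem 2(b) and Corollary 1. ∎

## References

1. Hoerl, A.E.; Kennard, R.W. Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics* **1970**, *12*, 55–67.
2. Silvapulle, M.J. Robust ridge regression based on an M-estimator. *Aust. J. Stat.* **1991**, *33*, 319–333.
3. Junaid, M.; Dar, I.S.; Iftikhar, H.; Qureshi, M.; Rodrigues, P.C. An adaptive generalized *M*-ridge estimator with bounded influence for contaminated multicollinear data. *Stats* **2026**, *9*, 124.
4. Yohai, V.J. High breakdown-point and high efficiency robust estimates for regression. *Ann. Stat.* **1987**, *15*, 642–656.
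5. Golub, G.H.; Heath, M.; Wahba, G. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics* **1979**, *21*, 215–223.
6. Knight, K.; Fu, W. Asymptotics for lasso-type estimators. *Ann. Stat.* **2000**, *28*, 1356–1378.
7. Knight, K. Shrinkage estimation for nearly singular designs. *Econom. Theory* **2008**, *24*, 323–337.
8. Smucler, E.; Yohai, V.J. Robust and sparse estimators for linear regression models. *Comput. Stat. Data Anal.* **2017**, *111*, 116–130.
9. Smucler, E. Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. *arXiv* **2016**, arXiv:1612.05951.
10. Miao, M.; Zheng, S.; Wang, Y.-G.; Jiang, J. Adaptive redescending regression with $q$-polynomial losses. *arXiv* **2026**, arXiv:2611.27399.
11. Mu, B.; Chen, T.; Ljung, L. On the asymptotic optimality of cross-validation based hyper-parameter estimators for regularized least squares regression problems. *arXiv* **2021**, arXiv:2104.10471.
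12. Dæhlen, I.; Hjort, N.L.; Hobæk Haff, I. The asymptotic effect of tuning parameters. *arXiv* **2026**, arXiv:2603.27679.
13. Adusumilli, K.; Kasy, M.; Wilson, A. From cross-validation to SURE: Asymptotic risk of tuned regularized estimators. Preprint, 2026.
14. Andrews, D.W.K.; Cheng, X.; Guggenberger, P. Generic results for establishing the asymptotic size of confidence sets and tests. *J. Econom.* **2020**, *218*, 496–531.
15. Rieder, H. *Robust Asymptotic Statistics*; Springer: New York, NY, USA, 1994.
16. Huber, P.J. *Robust Statistics*; Wiley: New York, NY, USA, 1981.
17. Shibata, R. Statistical aspects of model selection. In *From Data to Model*; Willems, J.C., Ed.; Springer: Berlin, Germany, 1989; pp. 215–240.
18. Konishi, S.; Kitagawa, G. Generalised information criteria in model selection. *Biometrika* **1996**, *83*, 875–890.
19. Fasano, M.V.; Maronna, R.A.; Sued, M.; Yohai, V.J. Continuity and differentiability of regression M functionals. *Bernoulli* **2012**, *18*, 1284–1309.
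20. Cator, E.A.; Lopuhaä, H.P. Central limit theorem and influence function for the MCD estimators at general multivariate distributions. *Bernoulli* **2012**, *18*, 520–551.
21. van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, UK, 1998.
22. Rockafellar, R.T.; Wets, R.J.-B. *Variational Analysis*; Springer: Berlin, Germany, 1998.
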